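# Tight Generalization Bounds for Inverse Optimization with Nonlinear Objectives and Imperfect Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse optimization (IO), a learner watches an expert choose actions and must then act well under an objective whose values it never sees. Fatemi et al. (2026) determined the generalization rate for linear objectives and an expert who always plays the unique optimum. We remove both restrictions and assume nothing about the action sets. If the objective differences have pseudo-dimension $d$ and the expert has regret $\Delta$, then $T$ demonstrations yield a policy with regret
$$\Delta+\mathcal O\Big(\sqrt{\Delta\, d\log(e/\Delta)/T}+d\log(eT/d)/T\Big).$$
The bound holds for all objectives in the class at once, and the learner does not know $\Delta$. It is minimax optimal, logarithms included, when $\Delta=0$, and for every $\Delta$ when $T\le 2^{d/20}$. It covers discontinuous objectives and unknown constraints, although at this generality no single fitted parameter generalizes and online learning is impossible. If the expert's action is the unique optimum, a vote among consistent estimators recovers it at rate $\mathcal O(d/T)$, so ties cost exactly one logarithm. For acyclic preferences that need not come from a score, we show that ties can prevent learning altogether, already in dimension one.

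## 1 Introduction

Our object of study is the forward problem
$$\mathcal A_\theta(s):=\operatorname*{argmax}_{a\in\mathbb A(s)}F_\theta(s,a),\qquad \theta\in\Theta. \tag{1}$$
Here $s$ is a context, $\mathbb A(s)$ is a known nonempty set of actions, and $\{F_\theta\}$ is a known class of objectives. We impose no convexity, continuity or finiteness on any of them.

The learner receives demonstrations $D_T=\{(s_t,a_t)\}_{t=1}^T$, drawn independently from an arbitrary distribution $\mathbb P$ on pairs with $a\in\mathbb A(s)$. It returns a policy $\pi$, possibly randomized. For a fresh pair $(s,a)\sim\mathbb P$, we measure
$$\text{Regret:}\qquad R_\theta(\pi):=\mathbb E\big[\sup\nolimits_{b\in\mathbb A(s)}F_\theta(s,b)-F_\theta(s,\pi(s))\big], \tag{2a}$$
$$\text{Action-level mismatch:}\qquad \mathbb P\big(\pi(s)\ne a\big). \tag{2b}$$
The expert's own regret is $\Delta_\theta:=\mathbb E[\sup_bF_\theta(s,b)-F_\theta(s,a)]$.

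Fatemi, Maskan, Sra and Mohajerin Esfahani (2026) proved a tight mismatch rate of $d/T$ for objectives linear in $\theta\in\mathbb R^d$, with no dependence on the number of actions. Their proof treats each demonstration as a convex constraint that the true parameter satisfies. A nonlinear objective destroys the convexity, and an imperfect expert makes the constraint false.

We ask whether independence from the action set is a consequence of convexity or a general property of IO. We show that it is general, provided the learner may return a policy rather than a single parameter.

**(i) Regret upper bound.** Our main result, Theorem 2.1, matches any expert at the rate that empirical risk minimization attains in supervised learning. Only the pseudo-dimension of the objective differences enters the bound.

**(ii) Action-level upper bound.** If the expert plays the unique optimum, the mismatch is $\mathcal O(v/T)$, where $v$ is the VC dimension of pairwise comparisons (Theorem 2.3). This extends the rate of Fatemi et al. to all objective classes and removes their interior condition.

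**(iii) Lower bounds.** Both logarithms in (i) are necessary (Theorem 3.1). Result (ii) holds for arbitrary asymmetric preferences, but at that generality it has no analogue once ties are allowed (Theorem 3.3).

### 1.1 Related work

**Generalization in IO.** Imperfect demonstrations were studied by Aswani et al. (2018) and Mohajerin Esfahani et al. (2018) under structural assumptions on the forward problem. For bounded linear objectives, online regret is now known to be horizon-free (Cai et al., 2026; Sakaue, 2026a; Gupta et al., 2026), with small-loss versions for suboptimal experts (Sakaue, 2026b). Those bounds are sharper than ours for that class.

**Learning from demonstrations.** Competing with an expert under every candidate objective goes back to Abbeel and Ng (2004) and Syed and Schapire (2007). The results closest to Theorem 2.1 are those of Joshi et al. (2025) for finite classes and Dewasurendra (2026) for classes with small covers. Chakraborty and Ma (2026) give lower bounds for finite classes.

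Both of these closest upper bounds pass through adversarial online learning, which cannot reach our setting. For example, take $s,\theta\in[0,1]$, two actions, and $F_\theta(s,a)=\mathbf 1\{a=\mathbf 1\{s\ge\theta\}\}$. This class has $d=1$ and linear adversarial regret.

**Supervised learning.** Counting all comparisons within an action set gives bounds that grow with $\log|\mathbb A(s)|$. Montasser (2026) removed a similar dependence in adversarially robust classification by bagging. Theorem 2.3 can be deduced from his theorem by viewing competing actions as perturbations. Our contribution there is this reduction and a short direct proof. The argument needs the demonstrated action to beat every competitor, so it does not give Theorem 2.1.

Our learner also uses moment matching, as in outcome indistinguishability (Hu et al., 2022; Farina and Perdomo, 2026), and bagging (Breiman, 1996). Aden-Ali et al. (2023) give a different route from leave-one-out bounds to high-probability bounds.

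**Table 1.** Rates with no dependence on the action sets. Constants and confidence terms are omitted.

| Class | Expert | Metric | Rate |
|---|---|---|---|
| Linear in $\mathbb R^d$ | Unique optimum | Mismatch | $d/T$ (Fatemi et al.) |
| Finite | Arbitrary | $R_\theta-\Delta$ | $\sqrt{\Delta\log\lvert\Theta\rvert/T}+\log\lvert\Theta\rvert/T$ (Joshi et al.) |
| Pseudo-dimension $d$ | Arbitrary | $R_\theta-\Delta$ | $\sqrt{\Delta d\log(e/\Delta)/T}+d\log(eT/d)/T$ (**Theorems 2.1, 3.1**) |
| Comparison dimension $v$ | Unique optimum | Mismatch | $v/T$ (**Theorem 2.3**) |
| Acyclic preferences, $v=1$ | Never beaten | Probability of losing to the expert | Not learnable (**Theorem 3.3**) |

### 1.2 Problem terminology

For $a,b\in\mathbb A(s)$, let
$$\delta_\theta(s,a,b):=F_\theta(s,a)-F_\theta(s,b),$$
and write $a\succ_\theta b$ when this is positive. We use two dimensions.

- The *pseudo-dimension* $d$ is the VC dimension of the sets $\{(s,a,b,t):\delta_\theta(s,a,b)>t\}$, $\theta\in\Theta$.
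- The *comparison dimension* $v\le d$ is the VC dimension of the sets $\{(s,a,b):a\succ_\theta b\}$, $\theta\in\Theta$.

Upper bounds may be used in place of either, and we take $d,v\ge1$.

For linear objectives, $d$ is at most the number of parameters. For ReLU networks with $p$ weights and $L$ layers, $d=\mathcal O(pL\log p)$ (Bartlett et al., 2019). Unknown constraints are covered by
$$F_\theta=f_\theta\cdot\mathbf 1\{g_{1,\theta}\le0,\dots,g_{k,\theta}\le0\},\qquad 0<f_\theta\le1 .$$
If these functions are polynomials of degree at most $r$ in $\theta\in\Theta\subseteq\mathbb R^p$, then $d=\mathcal O(p\log(2kr))$ by the usual count of sign patterns (Goldberg and Jerrum, 1995).

**Assumption 1 (Bounded gaps).** For the regret results, $|\delta_\theta|\le1$ for all $\theta$.

We assume that the suprema and selections below are measurable. This is automatic when contexts, actions and parameters are countable. The symbol $\lesssim$ and the letter $C$ hide universal constants.

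Let $h(u)=u\log(e/u)$ on $[0,1]$, with $h(0)=0$, and let $h(u)=1$ for $u>1$. For $m\ge d$ and $u,w\ge0$, define
$$\varepsilon_m(w):=\frac{d\log(em/d)+w}{m},\qquad \varphi_m(u,w):=\sqrt{\frac{d\,h(u)}m}+\sqrt{\frac{uw}m}+\varepsilon_m(w). \tag{3}$$

## 2 Generalization Guarantees

The usual approach to IO fits a parameter and then solves (1). Without convexity, this can fail for every fitting rule. The following example adapts the first Cantor class of Daniely and Shalev-Shwartz (2014).

**Example 1 (No single parameter generalizes).** Let the contexts be $[N]$, and let $\Theta$ consist of the $M$-element subsets of $[N]$. Put
$$\mathbb A(s)=\{\bot\}\cup\{B\in\Theta:s\notin B\},\qquad F_\theta(s,\bot)=\tfrac12,\qquad F_\theta(s,B)=\mathbf 1\{B=\theta\}.$$
On $n$ triples, all parameters that do not occur among the $2n$ actions behave alike. There are thus at most $2n+1$ patterns, and $d\le2$.

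Draw $\theta^\star$ uniformly, and draw contexts uniformly from $\theta^\star$. The unique optimal action is always $\bot$. An estimate $\hat\theta$ instead selects the action $\hat\theta$ at every $s\notin\hat\theta$, which costs $1/2$.

A fresh context is unseen with probability at least $1-T/M$. Given this and the data, it is uniform on the unseen part of $[N]$. Every estimator therefore has expected mismatch at least $1-T/M-M/(N-T)$. This is close to one when $T\ll M\ll N$.

### 2.1 Regret upper bound

**Theorem 2.1 (Matching any expert).** *Suppose Assumption 1 holds and $T\ge d$. There is a learner, given only $D_T$, the forward problem and $d$, with the following property. For every $\mathbb P$ and $\beta\in(0,1)$, with probability at least $1-\beta$, its policy $\hat\pi$ satisfies, for all $\theta\in\Theta$ simultaneously,*
$$R_\theta(\hat\pi)\le\Delta_\theta+C\left(\sqrt{\frac{\Delta_\theta\big(d\log\frac e{\Delta_\theta}+\log\frac1\beta\big)}T}+\frac{d\log\frac{eT}d+\log\frac1\beta}T\right).$$

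The probability is over the data and the learner's randomness. The demonstrations need not be generated by any member of the class.

The learner rests on three observations.

First, it is easy to act on a large *pool* of contexts at once. We can ask for actions whose average value, under every $\theta$, is nearly that of the demonstrations. Such actions exist, because the expert's unseen actions on the pool qualify.

Second, a single test context can be inserted into a pool of training contexts. One fixed pool may serve the newcomer badly. Averaged over all half-size subsets of the training contexts, however, the held-out performance equals the within-pool performance exactly.

Third, measuring values relative to a good reference policy reduces their variance. Repeating the construction with better references turns a $1/\sqrt T$ rate into the stated one.

**The improvement step.** The input is a reference policy $\nu$ and $3m$ demonstrations, where $m\ge d$.

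1. For each context $s_t$, draw a reference action $c_t\sim\nu(s_t)$ independently. Write $z_t=(s_t,c_t)$.

2. Let $\hat g_\theta$ and $\hat u_\theta$ be the averages of $\delta_\theta(s_t,a_t,c_t)$ and $|\delta_\theta(s_t,a_t,c_t)|$ over the first $m$ demonstrations. Call the remaining $2m$ indices $X$.

3. Define a *pool rule* on ordered tuples $((s'_i,c'_i))_{i=0}^m$. It finds the least integer $w\ge0$ for which some actions $b_i\in\mathbb A(s'_i)$ satisfy
$$\frac1{m+1}\sum_{i=0}^m\delta_\theta(s'_i,b_i,c'_i)\ \ge\ \hat g_\theta-C_1\varphi_m(\hat u_\theta,w)\qquad\text{for all }\theta, \tag{4}$$
and returns one such choice. The universal constant $C_1\ge1$ is fixed in Appendix B.1. The rule is well defined, since $w=2m$ always works.

4. Output the following policy. Given $s$, draw $c\sim\nu(s)$, a uniformly random ordered tuple $J$ of $m$ distinct indices from $X$, and a uniform position $j\in\{0,\dots,m\}$. Insert $(s,c)$ into $z_J$ at position $j$, apply the pool rule, and play $b_j$.

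Call a random variable $W\ge0$ *light* if $\mathbb Ee^W\le2$. Averages of light variables are light by Jensen's inequality, however dependent they are.

**Proposition 2.2 (One improvement step).** *For every fixed $\nu$, there is a light $W$ such that the output $\pi$ of the step satisfies*
$$R_\theta(\pi)\le\Delta_\theta+C\varphi_m\big(\Delta_\theta+R_\theta(\nu),\,W\big)\qquad\text{for all }\theta.$$

The learner of Theorem 2.1 starts from an arbitrary policy and applies this step to fresh batches of doubling size. Both results are proved in Appendix B.

### 2.2 Action-level mismatch upper bound

Small regret does not imply that the expert's action is recovered. When that action is the unique optimum, it can be recovered from comparisons alone.

In this subsection, $\succ_\theta$ may be any asymmetric relation on each $\mathbb A(s)$, with $v$ defined as before. An estimator $\hat\theta(\cdot)$ is *consistent* if it maps a multiset of demonstrations to a parameter under which each demonstrated action beats every other action at its context.

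Let $m=\lfloor T/2\rfloor\ge1$. Choose a uniformly random $m$-subset $U$ of the first $2m$ demonstrations, and then a uniformly random subset $J\subseteq U$. The *voting policy* $\pi^{\rm vote}$ plays the action $a$ such that
$$\Pr\nolimits_{U,J}\big(a\succ_{\hat\theta(J)}b\big)>\tfrac12\qquad\text{for all }b\in\mathbb A(s)\setminus\{a\}.$$
By asymmetry there is at most one such action. If there is none, the policy plays arbitrarily.

**Theorem 2.3 (Action-level guarantee via voting).** *Suppose that for some $\theta^\star$, almost surely, the expert's action $a$ satisfies $a\succ_{\theta^\star}b$ for all $b\in\mathbb A(s)\setminus\{a\}$. For every consistent estimator, with probability at least $1-\beta$,*
$$\mathbb P\big(\pi^{\rm vote}(s)\ne a\big)\le\frac{267\,v+6\log(1/\beta)}{\lfloor T/2\rfloor}.$$

The proof is in Appendix B.3. The rate is optimal already for linear objectives with two actions (Ehrenfeucht et al., 1989; Fatemi et al., 2026).

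## 3 Tightness of the Guarantees

### 3.1 Regret lower bound

**Theorem 3.1 (Tightness of regret).** *There is a universal $c>0$ such that the following holds. Let $T\ge d\ge100$ and $\Delta\in[0,1]$. Suppose that $\Delta\le\varepsilon_T(0)$ or $T\le2^{d/20}$. Then there is a finite forward problem with $\{0,1\}$-valued objectives and pseudo-dimension at most $d$ on which, for every learner, some $\theta$ and $\mathbb P$ satisfy $\Delta_\theta\le\Delta$ and*
$$\mathbb E R_\theta(\hat\pi)-\Delta_\theta\ \ge\ c\left(\sqrt{\frac{\Delta\,d\log(e/\Delta)}T}+\frac{d\log(eT/d)}T\right).$$

*Proof.* Each context will have one bad action, which the expert reveals only by avoiding it.

Let $p=\lfloor d/5\rfloor$, and let $q\ge2$ be a power of two. Parameters and contexts lie in $\mathbb F_q^p$, actions lie in $\mathbb F_q$, and
$$F_\theta(s,a)=\mathbf 1\{a\ne\langle\theta,s\rangle\}.$$
Among $p+1$ linear equations in $\theta$ with a common solution, one follows from the others. Hence $\{F_\theta\}$ has VC dimension at most $p$. By Sauer's lemma, $n\ge p$ triples carry at most $(2en/p)^p$ patterns. This is less than $2^n$ for $n\ge5p$, so the pseudo-dimension is at most $d$.

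Let $\mathbb P_0$ be uniform on pairs $(s,a)$, and put
$$\psi_\theta(s,a)=\frac{1-q\,\mathbf 1\{a=\langle\theta,s\rangle\}}{q-1}.$$
The events $\{a=\langle\theta,s\rangle\}$ have probability $1/q$ and are pairwise independent. So the $\psi_\theta$ are centered and orthogonal in $L^2(\mathbb P_0)$, with squared norm $1/(q-1)$. For $\gamma\in(0,1]$, let $\mathbb P_\theta$ have density $1+\gamma\psi_\theta$. Under $\mathbb P_\theta$, the expert's regret is $\Delta_\theta=(1-\gamma)/q$.

A policy $\pi$ has density $f(s,a)=q\,\pi(a\mid s)$. It satisfies $\|f\|^2\le q$ and $\langle f,\psi_\theta\rangle=(1-qR_\theta(\pi))/(q-1)$. Bessel's inequality gives
$$\sum_\theta\big(1/q-R_\theta(\pi)\big)^2\le1. \tag{5}$$

Now suppose that
$$T\gamma^2\le\tfrac p4\,q\log q. \tag{6}$$
The likelihood ratio $\Lambda_\theta$ of $\mathbb P_\theta^T$ to $\mathbb P_0^T$ then satisfies $\mathbb E_0\Lambda_\theta^2=(1+\gamma^2/(q-1))^T\le q^{p/2}$. By Cauchy–Schwarz and (5),
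$$q^{-p}\sum_\theta\mathbb E_0\big[\Lambda_\theta\,(1/q-R_\theta(\hat\pi))\big]\le q^{p/4}q^{-p/2}.$$
Hence, for some $\theta$,
$$\mathbb E_\theta R_\theta(\hat\pi)-\Delta_\theta\ge\gamma/q-q^{-p/4}. \tag{7}$$

It remains to choose $q$ and $\gamma$. Write $\varepsilon=\varepsilon_T(0)\in[d/T,1]$, and note that $\varepsilon^2/2\le d\,h(\varepsilon)/T\le\varepsilon^2$.

*Case $\Delta\le\varepsilon$.* The claimed rate is at most $2\varepsilon$. Take $\gamma=1$ and the least $q$ satisfying (6). Then $\Delta_\theta=0$ and $q\lesssim1/\varepsilon$. The right side of (7) is at least $1/(2q)\gtrsim\varepsilon$.

*Case $\Delta>\varepsilon$ and $T\le2^{d/20}$.* The claimed rate is of order $\sqrt{d\,h(\Delta)/T}$, and this quantity is at most $\Delta$. Take $q\in[2/\Delta,4/\Delta)$ and
$$\gamma=\min\big\{1,\sqrt{pq\log q/(4T)}\big\}.$$
Then (6) holds, $\Delta_\theta\le\Delta$, and $\gamma/q\gtrsim\sqrt{d\,h(\Delta)/T}$. Moreover, $\gamma\ge T^{-1/2}$ and $T\le2^{p/2-4}$, which give $q^{-p/4}\le\gamma/(2q)$. Now apply (7). ∎

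**Remark 3.2 (The cost of ties).** Consider optimal experts and classes of pseudo-dimension $d$. If the optimum is unique, Theorem 2.3 and the binary lower bound give minimax regret of order $d/T$. If ties are allowed, Theorems 2.1 and 3.1 give order $d\log(eT/d)/T$.

### 3.2 Action-level lower bound under ties

Theorem 2.1 uses numerical scores and permits ties. Theorem 2.3 needs no scores and forbids ties. One might hope for a common extension: if the expert's action is never beaten, the learner should rarely be beaten by the expert. This is false.

**Theorem 3.3 (Ties without scores).** *For every $T$ and $\eta\in(0,1)$, there is a finite problem with acyclic relations $\succ_\theta$ of comparison dimension at most one that has the following property. For every learner, there are $\theta^\star$ and $\mathbb P$ such that no action beats the expert's action under $\succ_{\theta^\star}$, and yet*
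$$\Pr\big(a\succ_{\theta^\star}\hat\pi(s)\big)\ge1-3\eta .$$
*The probability is over $D_T$, the fresh pair $(s,a)$ and the learner's randomness.*

In the construction (Appendix B.4), the parameter is a long sequence of secrets, and an action states part of each. Two different actions that are correct up to some level jointly determine all earlier secrets. This keeps the comparisons simple. Demonstrations from different contexts, however, can all omit the same bit.

## 4 Limitations and Concluding Remarks

The complexity of the objective class alone controls regret in stochastic IO, for any expert and any action sets. Convexity is what allows the scenario approach to return a single parameter, but it is not needed for generalization. Three questions remain.

**Computation.** Our results are statistical. Constraint (4) ranges over the whole class, and we make no claim that either policy can be computed efficiently.

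**Very large samples.** For $T>2^{d/20}$, Theorem 3.1 proves that the second term of Theorem 2.1 is necessary, but it does not settle the first.

**Exact optimality under ties.** The relations in Theorem 3.3 do not come from scores. For score-based classes with ties, we do not know whether a learner can play an exactly optimal action with high probability, independently of the action sets.

## A Background and Helpful Lemmas

### A.1 The rate function

**Lemma A.1.** *Write $\varphi=\varphi_m$ and $\varepsilon=\varepsilon_m(w)$, and let $K\ge1$.*

*(a) $\varphi$ is jointly concave and nondecreasing. It is subadditive in $u$, and $\varphi(Ku,Kw)\le K\varphi(u,w)$.*

*(b) $K\varphi(u,w)\le u/2+4K^2\varepsilon$.*

*(c) If $u\le K(u'+\varepsilon)$, then $\varphi(u,w)\le5K\varphi(u',w)$.*

*(d) If $u\le1$, then $\varphi(u,w+1)\le2\varphi(u,w)$.*

*Proof.* Each term in (3) is nonnegative, nondecreasing and concave. This gives (a).

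Treating $u\le d/m$ and $u>d/m$ separately shows that $h(u)\le(u+d/m)\log(em/d)$. Therefore
$$\varphi(u,w)\le2\sqrt{u\varepsilon}+2\varepsilon,$$
and (b) follows from the AM–GM inequality.

The same bound gives $\varphi(\varepsilon,w)\le4\varepsilon\le4\varphi(u',w)$. With (a), this proves (c).

For (d), the increase is at most $\sqrt{u/m}+1/m$, and $u\le h(u)$ on $[0,1]$. ∎

### A.2 Relative deviations

We use the following result of Li, Long and Srinivasan (2001), in the form given by Hanneke, Larsen and Zhivotovskiy (2024, Theorem 1).

**Theorem A.2.** *Let $\mathcal E$ be a class of sets with VC dimension at most $d$. Let $\hat Q$ be the empirical measure of $n\ge d$ independent draws from $Q$. For every $w>0$, with probability at least $1-e^{-w}$,*
$$|\hat Q(E)-Q(E)|\le C\varphi_n(Q(E),w)\qquad\text{for all }E\in\mathcal E.$$

**Lemma A.3.** *There is a universal $C_0\ge1$ with the following property. Let $m\ge d$, and let $\hat Q$ be the empirical measure of $m$ or $m+1$ independent triples $(s,a,b)\sim Q$. Then there is a light $W$ such that*
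$$|\hat Qy-Qy|\le C_0\,\varphi_m(Q|\delta_\theta|,W)\qquad\text{for all }\theta\text{ and }y\in\{\delta_\theta,|\delta_\theta|\}.$$

*Proof.* Attach to each triple an independent $t$, uniform on $[0,1]$. The classes $\{\delta_\theta>t\}$ and $\{\delta_\theta\le-t\}$ have VC dimension at most $d$. Their members have probabilities $Q\delta_\theta^+$ and $Q\delta_\theta^-$, where $\delta_\theta^\pm$ are the positive and negative parts.

Let $W^+$ and $W^-$ be the least values of $w\ge0$ for which the inequality of Theorem A.2 holds for these two classes. Their tails are at most $e^{-w}$, so $W^\pm/2$ are light.

Average over the attached variables, using concavity and $\varphi_{m+1}\le\varphi_m$. This gives
$$|\hat Q\delta^\pm_\theta-Q\delta^\pm_\theta|\le C\varphi_m\big(Q|\delta_\theta|,\mathbb E_tW^\pm\big).$$
Add the two inequalities and take $W=(\mathbb E_tW^++\mathbb E_tW^-)/4$, which is light. ∎

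## B Proofs

### B.1 Proof of Proposition 2.2

Write $\varphi=\varphi_m$ and $\varepsilon=\varepsilon_m$. For $(s,a)\sim\mathbb P$ and $c\sim\nu(s)$, let
$$g_\theta=\mathbb E\,\delta_\theta(s,a,c),\qquad u_\theta=\mathbb E|\delta_\theta(s,a,c)|,\qquad r_\theta=\Delta_\theta+R_\theta(\nu).$$
Comparing both actions with the optimal value shows that $g_\theta=R_\theta(\nu)-\Delta_\theta$ and $u_\theta\le r_\theta$. Every inequality below holds for all $\theta$ at once.

**Step 1: the pool rule does well within pools.** Fix an ordered tuple $I$ of $m+1$ distinct indices from $X$. Apply Lemma A.3 to the first $m$ triples $(s_t,a_t,c_t)$, and separately to those indexed by $I$. Call the resulting light variables $W_0$ and $W_I$, and put $w=W_0+W_I$. Then
$$\frac1{m+1}\sum_{t\in I}\delta_\theta(s_t,a_t,c_t)\ge\hat g_\theta-2C_0\varphi(u_\theta,w). \tag{8}$$

By Lemmas A.3 and A.1(b),
$$|\hat u_\theta-u_\theta|\le u_\theta/2+4C_0^2\varepsilon(w).$$
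Hence $u_\theta\le8C_0^2(\hat u_\theta+\varepsilon(w))$ and $\hat u_\theta\lesssim u_\theta+\varepsilon(w)$.

Set $C_1=80C_0^3$. By (8) and Lemma A.1(c), the expert's actions $(a_t)_{t\in I}$ satisfy (4) at level $w$. The pool rule therefore stops at an integer no larger than $w+1$.

Let $G_\theta(I)$ be the left side of (4) for the actions that the rule returns on $z_I$. Since $\hat g_\theta\ge g_\theta-C_0\varphi(u_\theta,w)$, Lemma A.1(c) and (d) give
$$G_\theta(I)\ge g_\theta-C\varphi(r_\theta,W_0+W_I). \tag{9}$$

**Step 2: held-out contexts measure true performance.** Fix $J$ and $j$. Let $b_{J,j}(z)$ be the action assigned to $z=(s,c)$ when it is inserted into $z_J$ at position $j$. Let $\pi_{J,j}$ be the policy that draws $c\sim\nu(s)$ and plays this action. Define
$$H_\theta(J,j)=\frac1m\sum_{t\in X\setminus J}\delta_\theta\big(s_t,b_{J,j}(z_t),c_t\big).$$

Condition on $z_J$ and on the first $m$ triples. The map $b_{J,j}$ is then fixed, so the $m$ triples in this sum are independent and identically distributed. Each summand has mean $R_\theta(\nu)-R_\theta(\pi_{J,j})$ and mean absolute value at most $R_\theta(\nu)+R_\theta(\pi_{J,j})$. Lemma A.3 gives a light $W_{J,j}$ with
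$$R_\theta(\nu)-R_\theta(\pi_{J,j})\ge H_\theta(J,j)-C_0\varphi\big(R_\theta(\nu)+R_\theta(\pi_{J,j}),W_{J,j}\big). \tag{10}$$

**Step 3: the two averages coincide.** Inserting $t$ into $J$ at position $j$ is a bijection from triples $(J,j,t)$ with $t\in X\setminus J$ to pairs $(I,j)$. Therefore, for every realization of the data,
$$\operatorname{avg}_{J,j}H_\theta(J,j)=\operatorname{avg}_IG_\theta(I). \tag{11}$$

The output policy satisfies $R_\theta(\pi)=\operatorname{avg}_{J,j}R_\theta(\pi_{J,j})$. The variable
$$W=\tfrac13\big(W_0+\operatorname{avg}_IW_I+\operatorname{avg}_{J,j}W_{J,j}\big)$$
is light. Average (9) and (10), combine them through (11), and apply Lemma A.1(a). This yields
$$R_\theta(\pi)-\Delta_\theta\le C\varphi(r_\theta,W)+C\varphi\big(R_\theta(\nu)+R_\theta(\pi),W\big).$$

Let $x=(R_\theta(\pi)-\Delta_\theta)^+$. Then $R_\theta(\nu)+R_\theta(\pi)\le r_\theta+x$. By subadditivity and Lemma A.1(b),
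$$x\le C\varphi(r_\theta,W)+x/2+C\varepsilon(W).$$
Since $\varepsilon(W)\le\varphi(r_\theta,W)$, rearranging proves the proposition. ∎

### B.2 Proof of Theorem 2.1

If $T<6d$, the claim follows from $R_\theta\le1$. Otherwise, put $m_k=\lfloor T/(3\cdot2^k)\rfloor$, and let $N\ge1$ be the largest index with $m_N\ge d$. Then
$$\sum_{k=1}^N3m_k\le T,\qquad m_k\ge\frac T{6\cdot2^k}\quad(k\le N),\qquad 2^{-N}<\frac{6d}T .$$

Let $\pi_{N+1}$ be arbitrary. For $k=N,\dots,1$, obtain $\pi_k$ by applying the improvement step to $\pi_{k+1}$ and $3m_k$ fresh demonstrations. Return $\hat\pi=\pi_1$.

Apply Proposition 2.2 conditionally on the earlier batches. It gives light variables $W_k$ such that, for all $\theta$,
$$R_\theta(\pi_k)\le\Delta_\theta+C\varphi_{m_k}\big(\Delta_\theta+R_\theta(\pi_{k+1}),W_k\big). \tag{12}$$
We have $\varepsilon_{m_k}\le6\cdot2^k\varepsilon_T$. So Lemma A.1(b), applied with $K=4C$, turns (12) into
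$$R_\theta(\pi_k)\le\tfrac98\Delta_\theta+\tfrac18R_\theta(\pi_{k+1})+C'\,2^k\varepsilon_T(W_k)$$
for a universal $C'$.

Let $W=\sum_{k=1}^N2^{-k}W_k$, which is light. Unrolling the recursion from $k=2$ gives
$$R_\theta(\pi_2)\lesssim\Delta_\theta+\sum_{k=2}^N4^{-k}\varepsilon_T(W_k)+8^{-N}\lesssim\Delta_\theta+\varepsilon_T(W).$$

Substitute this into (12) with $k=1$. Since $W_1\le2W$ and $\varphi_{m_1}\le12\varphi_T$, Lemma A.1(a) and (c) give
$$R_\theta(\hat\pi)\le\Delta_\theta+C\varphi_T(\Delta_\theta,W)\qquad\text{for all }\theta.$$
By Markov's inequality, $W\le\log(2/\beta)$ with probability at least $1-\beta$. Lemma A.1(d) absorbs the extra $\log2$. ∎

### B.3 Proof of Theorem 2.3

Say that a multiset $U$ of demonstrations *fails* at $(s,a)$ if, for some $b\in\mathbb A(s)\setminus\{a\}$, a uniformly random subset $J\subseteq U$ satisfies $a\succ_{\hat\theta(J)}b$ with probability less than $3/4$.

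**Step 1: a leave-one-out bound.** Fix $m+1$ demonstrations. Let $B$ be the set of indices $i$ at which the other $m$ demonstrations fail, and put $n=|B|$. We claim that $n\le64v$.

For each $i\in B$, fix a competitor $b_i$ that witnesses the failure. As in Montasser (2026), the competitors are chosen before the subsample is drawn. Now let $J$ be a uniformly random subset of all $m+1$ indices, and put
$$E(J)=\{i\in B:\ a_i\not\succ_{\hat\theta(J)}b_i\}.$$

Each $i\in B$ lies outside $J$ with probability $1/2$, and then belongs to $E(J)$ with probability more than $1/4$. So $\mathbb E|E(J)|\ge n/8$.

By consistency, $E(J)$ is disjoint from $J$. Each possible value $E$ therefore has probability at most $2^{-|E|}$. If $n\ge v$, Sauer's lemma allows at most $(en/v)^v$ values. Hence
$$2^{n/8}\le\mathbb E\,2^{|E(J)|}\le(en/v)^v,$$
which forces $n<64v$.

**Step 2: high probability.** For an $m$-subset $U$ of the first $2m$ demonstrations, let $q(U)$ be the probability that $U$ fails at a fresh pair. Let $k(U)$ count its failures on the other $m$ demonstrations. Write $\bar q$ and $\bar k$ for the averages over $U$.

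Counting pairs $(U,t)$ with $t\notin U$, Step 1 gives $\bar k\le64v$.

Given the demonstrations in $U$, the count $k(U)$ is binomial with parameters $m$ and $q(U)$. Therefore
$$\mathbb E\exp\big(mq(U)/2-k(U)\log2\big)\le1.$$
By Jensen's inequality, the same bound holds for $(\bar q,\bar k)$. Markov's inequality then gives, with probability at least $1-\beta$,
$$\bar q\le\frac{89v+2\log(1/\beta)}m .$$

If fewer than a third of the sets $U$ fail at $(s,a)$, then $a$ beats each competitor with probability more than $\frac23\cdot\frac34=\frac12$. In that case $\pi^{\rm vote}(s)=a$. The mismatch is thus at most $3\bar q$. ∎

### B.4 Proof of Theorem 3.3

Choose integers $M\ge T/\eta$ and $L$ with $(1-\eta^T/2)^L\le\eta$. Contexts are uniform on $[M]$.

**Parameters and actions.** We define finite sets $I_L,\dots,I_1$ in this order. A *tail below level $\ell$* is a sequence $(y^{\ell+1},\dots,y^L)$, where each $y^k$ is a partial function from $I_k$ to $\{0,1\}$. The only tail below level $L$ is the empty sequence. Let $I_\ell$ be the set of maps $\tau$ that assign to each context either a tail below level $\ell$ or a new symbol $*$.

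A parameter is $\theta=(x^1,\dots,x^L)$, with $x^\ell:I_\ell\to\{0,1\}$. An action at context $s$ is a sequence $(y^1,\dots,y^L)$ of partial functions in which each level is one of two types:

- *open*, meaning that $y^\ell$ has domain $I_\ell$;
- *masked*, meaning that $y^\ell$ has domain $\{\tau\in I_\ell:\tau(s)\ne(y^{\ell+1},\dots,y^L)\}$.

Level $\ell$ is *correct* if $y^\ell$ agrees with $x^\ell$ on its domain. Declare $a\succ_\theta b$ if there is an $\ell$ such that both actions are correct at all levels before $\ell$, action $a$ is open and correct at $\ell$, and $b$ is incorrect at $\ell$. The winner has a strictly longer correct prefix, so the relation is acyclic.

**The comparison dimension.** Suppose $a\succ_\theta b$ through level $\ell$. Then $\ell$ is the first level at which $a$ and $b$ assign different values to a common coordinate, so the pair determines $\ell$. It also determines $x^\ell=a^\ell$.

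For each $k<\ell$, the tails of $a$ and $b$ below $k$ differ. The domains of $a^k$ and $b^k$ therefore cover $I_k$, and the pair determines $x^k$.

Thus $\{\theta:a\succ_\theta b\}$ is either empty or the set of all parameters with a given prefix. Any two such sets are nested or disjoint, so no two triples are shattered.

**The expert.** Draw $\theta^\star$ uniformly. Independently for each context and level, toss a coin that says "masked" with probability $\eta$ and "open" otherwise. These coins are part of the instance. At each context, the expert plays the action that has the prescribed types and is correct at every level. It is built from level $L$ down to level $1$. No action beats it.

**The learner loses.** With probability at least $1-\eta$, the test context $s$ is unseen. Condition on the training contexts and on such an $s$.

Call a level *blind* if every demonstration is masked there. Levels are blind independently, each with probability at least $\eta^T$. At a blind level $\ell$, let $\tau_\ell$ assign to each training context the tail of its demonstration below $\ell$, and assign $*$ to every other context.

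No demonstration reveals $x^\ell(\tau_\ell)$, and flipping any collection of these bits leaves $D_T$ unchanged. Given $D_T$, they are therefore independent and uniform. On the other hand, $\tau_\ell(s)=*$, so every action at $s$ must state all of them. The learner's action is thus correct at every level with probability at most $(1-\eta^T/2)^L\le\eta$.

Otherwise, let $\ell$ be its first incorrect level. The coins at $s$ are independent of $\theta^\star$ and of the learner's action. So the expert is open at $\ell$ with probability $1-\eta$, and in that case $a\succ_{\theta^\star}\hat\pi(s)$.

The learner therefore loses with probability at least $1-3\eta$, on average over $\theta^\star$ and the coins. Some fixed choice of them attains this bound. ∎
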